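# A Short Proof of Local Boundedness for θ-Monotone Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammady, Alizadeh, Jahangir, Ramazannejad and Roohi proved that a θ-monotone bifunction on a subset $C$ of a Banach space is locally bounded at a point of $C\times\operatorname{int}(C)$, if it is lower semicontinuous and quasiconvex in the second variable and certain local lower bounds hold. This note derives their theorem from one estimate for a series with random signs, without an auxiliary lemma or Baire's theorem. Borel measurability can replace lower semicontinuity in this proof. Their finite-dimensional, reflexive and convex versions of the theorem follow from a single corollary.

2020 *Mathematics Subject Classification*. Primary 47H05; Secondary 26B25, 46B09

*Keywords*. θ-monotone bifunction, Local boundedness, Quasiconvexity, Random signs

## 1. Introduction

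A monotone operator on a Banach space is locally bounded in the interior of its domain [7]. In [3] this property is studied for monotone bifunctions, and in [4] it is extended to pre-monotone operators. The wider class of θ-monotone operators is due to László [6]. In [2] the corresponding bifunctions are introduced, and the main result [2, Theorem 4.13] gives conditions for their local boundedness.

The proof in [2] is the simplest earlier one known to us. It forms the upper envelope of the functions $F(x,\cdot)$ and checks that the envelope is finite, lower semicontinuous and quasiconvex. It then quotes [3, Lemma 9], by which such a function is locally bounded above. The difficulty lies in that lemma: one applies Baire's theorem to find an interior point of a sublevel set, and then uses convexity to pass from that point to the prescribed one.

We keep only the pointwise bound that comes from θ-monotonicity and replace the remaining steps by one estimate. If the theorem failed along a sequence, then a sum of that sequence with random signs would make $F$ exceed any given level with probability at least $1/4$. The pointwise bound forbids this. The argument needs no recursive construction, and it uses lower semicontinuity only for measurability. It also lets the neighborhoods in the hypotheses vary from point to point. As a result, the separate arguments of [2] by polytopes, weak compactness and subgradients become unnecessary.

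The devices we use are not new. Reversing all signs but one is the symmetrization behind Lévy's inequalities (see [5, Chapter 2]). Stroock [9] used Gaussian measures to show that Borel linear maps between Banach spaces are continuous. Comparing a midpoint with two endpoints is the key step in Sokal's recursive proof of the uniform boundedness theorem [8]. Both of these proofs concern linear maps. Our contribution is the random sign argument for quasiconvex bifunctions, which we have not seen elsewhere.

Section 2 fixes the notation. Section 3 contains the proof and its consequences. Section 4, which the main proof does not need, shows how to avoid probability as well in the lower semicontinuous case.

## 2. Preliminaries

In what follows, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$ is the open ball with center $x$ and radius $r$. We fix a nonempty set $C\subseteq X$ and a symmetric function $\theta:C\times C\to(-\infty,0]$.

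A function $f:C\to\mathbb R$ is *quasiconvex* if $f(w)\le\max\{f(y),f(z)\}$ whenever $w\in[y,z]\subseteq C$. It is *bounded below near* $x_0$ if it is bounded below on $B(x_0,r)\cap C$ for some $r>0$.

**Definition 2.1.** [2, Definitions 4.2 and 4.8] A bifunction $F:C\times C\to\mathbb R$ is

(i) *θ-monotone* if $F(x,y)+F(y,x)\le-\theta(x,y)\|x-y\|$ for all $x,y\in C$;

(ii) *locally bounded* at $(x_0,y_0)$ if it is bounded above on the intersection of $C\times C$ with some neighborhood of $(x_0,y_0)$.

We write $\mathbb P$ for the fair coin-tossing measure on $\{-1,1\}^{\mathbb N}$ and $s_1,s_2,\dots$ for the coordinates. If $\sum_k\|u_k\|<\infty$, then $\sum_k s_ku_k$ converges uniformly and is a continuous function of the signs. Every real Borel function of this sum is therefore a random variable, whether or not $X$ is separable. The only limit property of $\mathbb P$ that we use is that $\mathbb P(Z>n)\to0$ for a real-valued random variable $Z$.

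## 3. θ-monotone bifunctions and random signs

**Theorem 3.1.** *Let $F:C\times C\to\mathbb R$ be θ-monotone, $x_0\in C$ and $B:=B(y_0,\varepsilon)\subseteq C$, where $\varepsilon>0$. Assume that*

(i) *for each $x\in C$, the function $F(x,\cdot)$ is quasiconvex and Borel measurable on $B$;*

(ii) *for each $y\in B$, the functions $F(y,\cdot)$ and $\theta(\cdot,y)$ are bounded below near $x_0$ (the bounds and the neighborhoods may depend on $y$).*

*Then $F$ is locally bounded at $(x_0,y_0)$.*

*Proof.* Otherwise there are $x_n\in C$ and $u_n\in X$, $n\ge1$, with
$$x_n\to x_0,\qquad \|u_n\|<2^{-n}\varepsilon,\qquad F(x_n,y_0+u_n)>n. \tag{1}$$
By θ-monotonicity and (ii), every $y\in B$ satisfies
$$b(y):=\sup_n F(x_n,y)\le\sup_n\big\{-F(y,x_n)-\theta(x_n,y)\|x_n-y\|\big\}<\infty. \tag{2}$$
Consider the following random points of $B$:
$$Y:=y_0+\sum_k s_ku_k,\qquad Y_n^{\pm}:=y_0+u_n\pm\sum_{k\ne n}s_ku_k .$$
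The midpoint of $Y_n^+$ and $Y_n^-$ is $y_0+u_n$. By (1) and quasiconvexity, $F(x_n,\cdot)$, and hence $b$, exceeds $n$ at one or both of these two points. Each of them has the distribution of $Y$ given $s_n=1$. Therefore
$$1\le \mathbb P\big(b(Y_n^+)>n\big)+\mathbb P\big(b(Y_n^-)>n\big)=2\,\mathbb P\big(b(Y)>n\mid s_n=1\big)\le4\,\mathbb P\big(b(Y)>n\big).$$
Since $b$ is Borel and finite, the right-hand side tends to $0$, a contradiction. □

The main theorem of [2] is the following special case.

**Corollary 3.2.** [2, Theorem 4.13] *Let $F:C\times C\to\mathbb R$ be θ-monotone, with $F(x,\cdot)$ lower semicontinuous and quasiconvex for each $x\in C$. Let $x_0\in C$ and $B(y_0,\varepsilon)\subseteq C$. If, for each $y\in B(y_0,\varepsilon)$, both $F(y,\cdot)$ and $\theta(\cdot,y)$ are bounded below on $B(x_0,\varepsilon)\cap C$, then $F$ is locally bounded at $(x_0,y_0)$.*

*Proof.* Lower semicontinuous functions are Borel, so Theorem 3.1 applies. □

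Because the neighborhoods in Theorem 3.1(ii) may depend on $y$, the lower bound on $F$ in Corollary 3.2 can be omitted.

**Corollary 3.3.** *Let $F:C\times C\to\mathbb R$ be θ-monotone, with $F(x,\cdot)$ lower semicontinuous and quasiconvex for each $x\in C$. Let $x_0\in C$, and suppose that $\theta(\cdot,y)$ is bounded below near $x_0$ for each $y\in\operatorname{int}(C)$. Then $F$ is locally bounded at $(x_0,y_0)$ for every $y_0\in\operatorname{int}(C)$.*

*Proof.* For each $y\in C$, lower semicontinuity gives $F(y,\cdot)>F(y,x_0)-1$ near $x_0$. Now use Theorem 3.1. □

The condition on θ holds whenever each $\theta(\cdot,y)$ is lower semicontinuous at $x_0$. Thus Corollary 3.3 contains the finite-dimensional, reflexive and convex cases treated in [2, Proposition 4.10, Corollaries 4.14 and 4.15].

The result for operators [2, Corollary 4.16] follows by the usual passage through a bifunction, as in [2, 3]. Recall that a multivalued operator $T:X\multimap X^*$ with domain $C$ is *θ-monotone* if $\langle x^*-y^*,x-y\rangle\ge\theta(x,y)\|x-y\|$ whenever $x^*\in T(x)$ and $y^*\in T(y)$.

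**Corollary 3.4.** *Let $T:X\multimap X^*$ be θ-monotone with domain $C$, and let $x_0\in\operatorname{int}(C)$. If $\theta(\cdot,y)$ is bounded below near $x_0$ for each $y\in\operatorname{int}(C)$, then $T$ maps some neighborhood of $x_0$ into a bounded set.*

*Proof.* For $x,y\in C$ put $G(x,y):=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$. Taking suprema in
$$\langle x^*,y-x\rangle+\langle y^*,x-y\rangle\le-\theta(x,y)\|x-y\|$$
shows that $G$ is real-valued and θ-monotone. As a supremum of continuous affine functions, $G(x,\cdot)$ is lower semicontinuous and quasiconvex. Corollary 3.3 gives $\delta>0$ and $M$ such that $B(x_0,2\delta)\subseteq C$ and $G(x,y)\le M$ for $x,y\in B(x_0,2\delta)$. If $x\in B(x_0,\delta)$ and $x^*\in T(x)$, then $\langle x^*,v\rangle\le G(x,x+v)\le M$ for all $\|v\|\le\delta$. Hence $\|x^*\|\le M/\delta$. □

Measurability cannot be deleted from Theorem 3.1.

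**Example 3.5.** Let $C=X$ be infinite-dimensional, let $\ell$ be a discontinuous linear functional on $X$, and put $\theta:=0$ and $F(x,y):=|\ell(y)|-|\ell(x)|$. Then $F$ is θ-monotone, and each $F(x,\cdot)$ is convex and bounded below. Since $\ell$ is unbounded on every ball, $F$ is nowhere locally bounded.

## 4. A variant without probability

Suppose that the functions $F(x,\cdot)$ in Theorem 3.1 are lower semicontinuous, as they are in all three corollaries. Then the random series can be replaced by one sufficiently sparse subseries. This is a gliding hump argument, a method that goes back to Hahn and Banach for linear maps (see the history in [8]).

*Proof of Theorem 3.1 in the lower semicontinuous case.* Translate so that $y_0=0$, and start from (1) and (2). For each $n$ there is $r_n>0$ such that $F(x_n,\cdot)>n$ on $B\cap B(u_n,r_n)$. Writing $h_k:=\sum_{j<k}u_{n_j}$, choose $2\le n_1<n_2<\cdots$ successively so large that
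$$n_k\ge b(-2h_k),\qquad 2^{1-n_{k+1}}\varepsilon\le r_{n_k},$$
and put $h:=\sum_j u_{n_j}$. All these sums have norm less than $\varepsilon/2$, so $b$ is defined at $-2h_k$ and at $2h$.

The point $h-h_k$ lies in $B(u_{n_k},r_{n_k})$ and is the midpoint of $2h$ and $-2h_k$. Hence
$$n_k<F(x_{n_k},h-h_k)\le\max\{b(2h),\,b(-2h_k)\}.$$
Since $b(-2h_k)\le n_k$, we get $b(2h)>n_k$ for every $k$, which contradicts (2). □

**Remark 4.1.** Both proofs use quasiconvexity only at midpoints. For related boundedness theorems on measurable subadditive and midpoint convex functions, see [1].
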